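# Network Diversion on Undirected Graphs: Randomized Polynomial Time for Polynomially Bounded Weights

Claude

*Autonomous unpublished manuscript*

Given an undirected graph $G=(V,E)$, vertices $s$ and $t$, and a "diversion edge" $e'$, the undirected network-diversion problem (UND) asks for a minimum-weight, minimal $s$-$t$ cut that contains $e'$. Either end of $e'$ may lie on the side of $s$. Polynomial-time algorithms are known for planar graphs, but the complexity on general graphs has remained open, even with unit weights. We give (a) a randomized algorithm that solves UND exactly on every undirected graph with positive integer weights, in time polynomial in $|V|$ and the total weight, and (b) a fully polynomial randomized approximation scheme for weights written in binary. In particular, the unweighted decision problem belongs to RP, so it is not NP-complete unless NP = RP.

**Keywords:** network diversion; minimal cut; complexity; randomized algorithm; tree packing

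## 1. INTRODUCTION

### 1.1. The Network Diversion Problem

In network diversion, an interdictor deletes edges so that some $s$-$t$ path survives and every surviving one uses $e'$. Curet [7] introduces the problem, and Cullenbine et al. [6] describe applications to convoy routing and wiretapping. A cheapest set of deletions, together with $e'$, is a minimum-weight, minimal $s$-$t$ cut containing $e'$. Minimality is the source of the difficulty: both sides of the cut must be connected.

Like Bentert et al. [3, 4], we leave free the direction in which $e'$ is traversed. Cullenbine et al. prescribe a direction in their definition, and mention ours as an alternative. We make no claim about the variant with a prescribed direction.

### 1.2. Complexity

Cullenbine et al. [6] show that the directed problem is strongly NP-complete, even on acyclic graphs. Their Theorem 3 solves UND in polynomial time on $s$-$t$ planar graphs, and they leave the planar and general cases open.

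The planar case has since been settled. Duan et al. [9] approach it through connectivity-preserving cuts, Bentert et al. [2] give a randomized algorithm for unit weights, and Bentert et al. [3] give a deterministic $O(|V|\log|V|)$ algorithm for arbitrary weights. The last paper lists the general case as open. It also asks about graphs of genus one and graphs with few crossings.

On general graphs, UND is fixed-parameter tractable in the solution weight (Fomin et al. [11]). Duan [8] gives an $O(\log|V|)$-approximation for separating $t$ from two vertices $s_1,s_2$ that must remain connected. That problem is the special case of UND with $s=s_1$ and an added diversion edge $[s_2,t]$.

Our main result, Theorem 1, removes every restriction on topology. It uses randomization, and its running time is polynomial when the weights are polynomially bounded. Subject to these two qualifications, it answers all three questions from [3].

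### 1.3. Solution Methods

Earlier computational work uses integer programming [6, 7] or cut enumeration (Erken [10]), without polynomial guarantees. We instead assign distance labels to edges, in the manner of Dijkstra's algorithm. The labels divide the graph into layers, and the connectivity requirement becomes a requirement that a cut split every layer. We show that most cross-sections of such a cut can be sampled with inverse-polynomial probability, and that the stretches between them can be filled in.

The sampler borrows three familiar ideas: a small cut crosses some tree of a large packing only a few times (Karger [13]); reweighting makes important elements easier to draw (Clarkson [5]); and prediction errors can be bounded by leaving out one sample point (Haussler et al. [12]).

Section 2 gives definitions, and Section 3 reduces UND to the layered problem. Sections 4 and 5 develop the two sampling procedures. Section 6 proves the main theorem, and Section 7 concludes.

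## 2. PROBLEM DEFINITION

UNDIRECTED NETWORK DIVERSION (UND)
**Given:** Undirected graph $G=(V,E)$, distinct $s,t\in V$, edge $e'\in E$, positive integer weights $w_e$ for $e\ne e'$, and $w_{e'}=0$.
**Task:** Find a minimum-weight, minimal $s$-$t$ cut containing $e'$, or report that none exists. ∎

Parallel edges are allowed. We write $\delta(X)$ for the set of edges with exactly one end in $X$, $d(X)$ for $|\delta(X)|$, and $d(X,Y)$ for the number of edges between disjoint sets $X$ and $Y$. A *bond* of a connected graph is a nonempty cut whose sides are both connected. Every cut is a disjoint union of bonds.

A *layered graph* is a connected graph whose vertices have *levels* in $\{\frac12,1,\frac32,\dots,k+\frac12\}$. Each edge either joins levels that differ by $\frac12$ or lies within a noninteger level. For integer $x$, the *layer* $V_x$ is the set of vertices at level $x$; it is empty unless $1\le x\le k$. The subgraph induced by the levels in $[x,y]$ is $G[x,y]$.

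A set *splits* a layer if it contains some, but not all, of that layer's vertices. The graph is *valid* if

$$d(X)\ \ge\ \text{the number of layers split by } X\qquad\text{for every vertex set } X. \tag{1}$$

LAYERED CUT (LC)
**Given:** A valid layered graph with $k$ layers.
**Task:** Find a *tight set*, that is, a set $S$ that splits all $k$ layers and has $d(S)=k$, if one exists. ∎

Let $M$ be the sum of $k$ and the numbers of vertices and edges. For integers $x<y$, fix a maximum family of edge-disjoint $V_x$-$V_y$ paths in $G[x,y]$, and call them the *strands* of $[x,y]$. The strands of $[x,x]$ are the individual vertices of $V_x$.

**Lemma 1.** *Let $x<y$. Suppose that $X$ contains $j$ strands of $[x,y]$ and that $\beta$ edges of $\delta(X)$ lie in $G[x,y]$. Then at most $j+\beta$ edges suffice to separate $V_x$ from $V_y$ in the part of $G[x,y]$ induced by $X$.*

**Proof.** At most $j+\beta$ strands meet $X$. Any larger family of edge-disjoint paths inside $X$ could replace them, contrary to maximality. Apply Menger's theorem. ∎

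We use two published results.

- **Tree packing** (Bang-Jensen et al. [1], applied after replacing each edge by two opposite arcs). Suppose that each of several terminals has $\tau$ edge-disjoint paths to a root. Then one can find in polynomial time $\tau$ trees, each containing the root and all terminals, such that no edge lies in more than two.
- **Balanced flows** (Nace and Orlin [14]). Among flows of a given value between two vertices, one can find in polynomial time a flow whose edge loads, sorted in decreasing order, are lexicographically least.

A random step has *cost* $b$ if it succeeds with probability at least $2^{-b}$, given the successful history before it. If the costs along every successful history total $O(\log M)$, the whole procedure succeeds with probability $M^{-O(1)}$. Guessing a vertex, edge, or strand costs $O(\log M)$. Guessing a positive integer $j$ from a polynomial range costs $O(\log(j+1))$, using probabilities proportional to $j^{-2}$. A run is abandoned if a wrong guess makes an instruction impossible. Logarithms have base 2, and implied constants are absolute.

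## 3. REDUCING UND TO A LAYERED PROBLEM

Replace each edge $e\ne e'$ by $w_e$ parallel edges, and add an edge $e_0=[s,t]$. UND now asks for a smallest bond containing $e_0$ and $e'$.

Two edges lie in a common bond exactly when they lie in a common block. To find such a bond, take a cycle through both edges, delete them, and extend the two remaining paths to a partition into connected sets. We can therefore test feasibility, record one feasible solution, and restrict $G$ to the block containing $e_0$ and $e'$. Let $m$ be its number of edges.

We maintain a list of bonds that contain $e_0$ but not $e'$. For $x\ge1$, let $F_x$ consist of $e_0$ and the edges of all listed bonds of size at most $x$. Let $H_x$ be the component of $G-F_x$ containing $e'$. The *label* $\pi(g)$ is the least $x$ for which edge $g$ is not in $H_x$, or $\infty$ if there is none. Thus $\pi(e_0)=1$ and $\pi(e')=\infty$.

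**Lemma 2.** *Let $B$ be a bond, and let $g,h\in B$ satisfy $\pi(g)<\pi(h)$. In polynomial time, we can find a bond that contains $e_0$ and $h$ and has size at most $\pi(g)+|B|-1$.*

**Proof.** Assume $e_0\notin B$, since otherwise $B$ serves. Put $x=\pi(g)$. If $B$ meets $F_x$, choose a listed bond $B'$ of size at most $x$ that shares an edge with $B$.

Otherwise, $g$ and $h$ lie in different components of $G-F_x$. The side of $B$ that avoids $s$ and $t$ is connected and meets both components. It therefore contains an edge of a listed bond $B'$ of size at most $x$. The other side contains $e_0\in B'$. Hence each side of $B$ meets each side of $B'$.

Contract all edges outside $B\cup B'$. Both sets remain bonds, so each lies within a block. If these blocks differed, their edge sets would be exactly $B$ and $B'$, and each would have two vertices. The bonds would then be disjoint and the contracted graph would have only three vertices. This contradicts the choice of $B'$ in either case.

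Consequently, some bond within $B\cup B'$ contains $e_0$ and $h$. It is a proper subset of $B\cup B'$, because that union properly contains the bond $B$. ∎

Let $\operatorname{span}_k(B)$ be the difference between the largest and smallest values of $\min\{\pi,k\}$ on $B$. Stage $k$ of the algorithm maintains the invariant

$$\operatorname{span}_k(B)\le |B|-1\qquad\text{for every bond } B. \tag{2}$$

This implies $\operatorname{span}_{k+1}(B)\le|B|$. Call $B$ *critical* if equality holds.

A critical bond has an edge $h$ with $\pi(h)>k$ and an edge with label $k+1-|B|$. Lemma 2 converts it to a bond of size at most $k$ through $e_0$ and $h$. By (2), the size is exactly $k$. Call a bond of size $k$ through $e_0$ and an edge of label greater than $k$ an *advancing bond*.

Construct a layered graph as follows, writing $\bar\pi=\min\{\pi,k+1\}$.

1. If the values of $\bar\pi$ at vertex $v$ range from $i$ to $j$, create copies of $v$ at levels $i-\frac12,i,\dots,j-\frac12$.
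2. Join consecutive copies by $k+1$ parallel edges.
3. Place each original edge $g$ between the copies of its ends at level $\bar\pi(g)-\frac12$.

**Lemma 3.** *Under (2), this layered graph is valid. It has a tight set if $G$ has a critical bond, and any tight set yields an advancing bond in polynomial time.*

**Proof.** Fix $1\le x\le k$, and call an edge of $G$ *high* if it lies in $H_x$ and *low* otherwise. Layer $V_x$ represents the vertices incident to both kinds of edge.

The high edges form a connected subgraph, and so do the low edges. To see the latter, take a listed bond of size at most $x$. Its side away from $H_x$ is connected by low edges and meets every edge of the bond, including $e_0$. Thus $F_x$ lies in one low component. Every component of $G-F_x$ other than $H_x$ is attached to $F_x$.

It follows that a bond splits $V_x$ only if it has both high and low edges. The converse also holds: a connected side that avoids $V_x$ is incident to only one kind of edge. So a bond $B$ splits exactly $\operatorname{span}_{k+1}(B)$ layers.

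A set that separates copies of a vertex has cut size greater than $k$. Any other set represents a cut of $G$. Decompose that cut into bonds. Up to complementation, the set is the symmetric difference of their sides, so each layer it splits is split by one of the bonds. This proves (1).

For a tight set, every bond in this decomposition must be critical, and any of them yields an advancing bond. Conversely, a critical bond yields an advancing bond, which defines a tight set. ∎

**Proposition 1.** *UND can be solved with $O(m^2)$ calls to an algorithm for LC and additional time polynomial in $m$.*

**Proof.** Start with $k=1$ and an empty list, so (2) holds. Solve the current instance of LC. If it has no tight set, no bond is critical, and we may increase $k$.

Otherwise, obtain an advancing bond. If it contains $e'$, it is optimal, because (2) shows that every bond through $e_0$ and $e'$ has size at least $k$. If not, add it to the list. This preserves $\min\{\pi,k\}$ and reduces the number of edges with label greater than $k$. There are at most $m$ stages and at most $m$ additions per stage. ∎

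## 4. SAMPLING CROSS-SECTIONS

In this section and the next, $G$ is a valid layered graph. We first prove the following.

**Proposition 2.** *There are a constant $c$ and a polynomial-time randomized procedure with this property. For every vertex set $X$, and all but at most $d(X)/3$ values $x\in\{1,\dots,k\}$, the procedure outputs $X\cap V_x$ with probability at least $M^{-c}$ when given only $G$ and $x$.*

Fix $X$, and color vertices by membership in $X$. Call the edges of $\delta(X)$ *cut edges*, and call a strand *pure* if it contains none.

Call $x$ *regular* if $G[x-j,x+j]$ contains at most $36j$ cut edges for every integer $j\ge1$. The irregular values can be covered by violating intervals with overlap at most two. Such an interval contains at most $3j$ integers, so there are at most $d(X)/6$ irregular values.

### 4.1. Cells and Trees

A *cell* of size $r$ is an integer interval $[ir+1,(i+1)r]$. Here $r$ ranges over the powers of two from 1 to the first one exceeding $k$. Cells of the largest size have no strands.

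Any other cell $I$ lies in a cell of size $2r$. The two cells of size $2r$ immediately to the left and right of that cell are the *parents* of $I$. The *window* $W(I)$ is the subgraph spanning both parents and the levels between them.

A cell of size $r$ *serves* $x$ if it is within distance $20r$ of $x$. Only $O(1)$ cells of each size serve $x$. If $I$ serves $x$, then so does every larger cell whose window meets $W(I)$, and so do the parents of $I$. Call a cell *active* if it serves a regular value. Its window then contains $O(r)$ cut edges.

Let $\mathcal Z$ be a nonempty set of strands of $I$, called *terminals*. Extend $W(I)$ as follows.

1. Add a node for each terminal, joined to each vertex of that strand by $r$ parallel edges.
2. Make the node of the first terminal, in a fixed order, the *root*.
3. For each strand of either parent, add one edge, its *port*, from the root to the strand's first vertex.

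**Lemma 4.** *Each nonroot terminal has $\tau=\lceil r/2\rceil$ edge-disjoint paths to the root.*

**Proof.** Suppose that a cut of size less than $r/2$ separates a terminal from the root. Let $Y$ consist of the vertices of $W(I)$ on the terminal's side. Then $Y$ contains that strand and avoids the root's strand, so it splits all $r$ layers of $I$.

Let the cut contain $\beta$ edges of $W(I)$ and $j$ ports. Apply Lemma 1 to $Y$ in each parent, and discard the two outer pieces. The remaining set still splits the layers of $I$. Its boundary in $G$ has at most $2\beta+j<r$ edges, contradicting (1). ∎

Compute $\tau$ packed trees by a deterministic rule. In each tree, order the terminals by depth-first preorder. For each nonroot terminal $z$, take the tree path to $z$ from the preceding terminal. Keep only the part that starts at the last terminal node before $z$; this node may be the root.

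If this part begins with a port, its *origin* is the corresponding parent strand. Otherwise its origin is the terminal at which it begins, which precedes $z$. The *segment* of $z$ consists of the edges of $G$ on this part, together with the edges of the parent strand if a port was used. Each tree edge lies on at most two of these paths. Hence each edge of $G$ lies in at most eight segments over all the trees.

### 4.2. An Ideal Process

We label strands with predicted colors, treating active cells from largest to smallest. A cell of size $r$ is *accurate* if at most $r/100$ of its pure strands are mislabeled. An accurate cell $[x,x]$ determines $X\cap V_x$.

Suppose that $I$ is active, its parents are accurate, and its terminals are pure and labeled with their true colors. A segment *flips* if its origin's label differs from its terminal's color. A flipping segment either contains a cut edge or originates at a mislabeled pure parent strand. There are at most $r/25$ such parent strands. Consequently,

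$$\text{the trees have } O(r) \text{ flipping segments in total.} \tag{3}$$

Choose $\mathcal Z$ by including each strand of $I$ independently with probability $K/(K+r)$, where $K$ is a large constant. For now, assume that the colors of the sampled strands are supplied.

To label an unsampled strand $z$, build the trees for $\mathcal Z\cup\{z\}$ and take the majority label of the origins of its $\tau$ segments. If $z$ is the root, label it arbitrarily. Call $\mathcal Z$ *good* if all its members are pure and the resulting labeling is accurate.

**Lemma 5.** *If $I$ is active and its parents are accurate, then $\mathcal Z$ is good with probability $\Omega(1)$.*

**Proof.** There are $O(r)$ impure strands, so none is sampled with probability $(1+K/r)^{-O(r)}=\Omega(1)$. Condition on this event.

Call a member of a terminal set *exceptional* if it is the root or at least half its segments flip. By (3), every set of pure terminals has $O(1)$ exceptional members, with a bound independent of $K$.

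An unsampled pure strand $z$ is mislabeled only if it is exceptional in $\mathcal Z\cup\{z\}$. The probability of sampling a set that omits $z$ is $r/K$ times the probability of sampling that set together with $z$. The expected number of mislabeled pure strands is therefore at most $r/K$ times the expected number of exceptional members of $\mathcal Z$. For large $K$, this is at most $r/200$. Apply Markov's inequality. ∎

The *ideal process* draws the sample of each active cell conditional on its being good. Given the larger cells, it treats cells of equal size independently.

The process also maintains edge weights $\mu_r$, which equal $1/M$ at the largest size. Writing $\mu_r(\sigma)$ for the total weight of a segment, set

$$\mu_{r/2}(e)=\frac14\Bigl(\mu_r(e)+\sum_{\sigma\ni e}\frac{\mu_r(e)}{\mu_r(\sigma)}\Bigr). \tag{4}$$

The sum is over flipping segments in the trees for the samples of active cells of size $r$. Every flipping segment is nonempty. The sum has $O(1)$ terms, each at most 1, so all weights remain $O(1)$.

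Each flipping segment adds total weight 1 inside the parentheses of (4). Only $O(1)$ windows of each larger size meet $W(I)$. Thus (3) gives

$$\mu_r(W(I))\le 1+\sum_{r'>r}(r/r')^2\,O(r')=O(r). \tag{5}$$

Define the nonnegative *gain* $\gamma_r(e)=\log\bigl(4\mu_{r/2}(e)/\mu_r(e)\bigr)$. Gains telescope, so

$$\sum_r\gamma_r(e)=O(\log M)\qquad\text{for every edge } e. \tag{6}$$

For a cell $I$ of size $r$, let $\gamma(I)$ be the sum of $\gamma_r(e)$ over the cut edges in $W(I)$.

### 4.3. Simulating the Ideal Process

**Lemma 6.** *In any outcome of the ideal process, the terminal colors of an active cell $I$ can be guessed from its sample, its parents' labels, and $\mu_r$ at cost $O(1+\gamma(I)/r)$.*

**Proof.** At most $2r/25<\tau/6$ trees use the port of a mislabeled pure strand. In every other tree, each flipping segment $\sigma$ contains a cut edge $e$, and (4) gives $\gamma_r(e)\ge\log(1+1/\mu_r(\sigma))$.

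Each edge lies in at most eight segments. By (3), (5), and Markov's inequality, at least half the trees therefore have $O(1)$ flipping segments, have total segment weight $O(1)$, and satisfy

$$\sum_{\sigma\text{ flips}}\log\bigl(1+1/\mu_r(\sigma)\bigr)=O(\gamma(I)/r).$$

Choose a tree uniformly and guess its number of flipping segments. Draw that many segments, with probabilities proportional to their weights. This identifies the flipping segments at the stated cost. Guess the root's color; the other colors then follow in preorder. ∎

**Proof of Proposition 2.** On input $x$, process only the cells serving $x$. Use unconditioned samples, guess terminal colors as in Lemma 6, and use only these cells in (4). Output the set determined by the labels of $[x,x]$.

For regular $x$, these cells are active, and they include every cell on which their labels and weights depend. Put

$$A(x)=\sum_{I\text{ serves }x}\gamma(I)/|I|.$$

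Consider any ideal outcome. By Lemmas 5 and 6, the procedure reproduces its restriction to these cells with probability at least $2^{-O(\log M+A(x))}$ times the ideal probability of that restriction. Jensen's inequality gives success probability at least $2^{-O(\log M+\mathbb E A(x))}$.

A cell $I$ serves $O(|I|)$ values, and an edge lies in $O(1)$ windows of each size. By (6), the sum of $A(x)$ over regular $x$ is always $O(d(X)\log M)$. Thus $\mathbb EA(x)=O(\log M)$ for all but $d(X)/6$ regular values. Adding the irregular values completes the proof. ∎

## 5. SAMPLING BETWEEN CROSS-SECTIONS

Fix a tight set $S$, with complement $T$. Call $x$ *marked* if the procedure of Proposition 2 outputs $S\cap V_x$ with probability at least $M^{-c}$. Also mark $0$ and $k+1$. Let $p<q$ be consecutive marked values, and put $H=G[p,q]$.

**Proposition 3.** *Given $p$, $q$, $S\cap V_p$, and $S\cap V_q$, a polynomial-time randomized procedure finds, with probability $M^{-O(1)}$, a vertex of $S\cap V_x$ and a vertex of $T\cap V_x$ for every $p<x<q$.*

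We call these vertices *representatives*. A first pass finds some of them and assigns the missing ones to tasks. A second pass completes the tasks.

### 5.1. Cones

Let $X\subseteq S$ have all its levels strictly between $p$ and $q$. The set $S\setminus X$ fails to split $V_x$ only if $X\cap V_x=S\cap V_x$. Such an $x$ is unmarked, so Proposition 2 allows at most $d(X)/3$ of them. By (1),

$$k-d(X,T)+d(X,S\setminus X)=d(S\setminus X)\ge k-d(X)/3.$$

Hence $d(X,S\setminus X)\ge d(X)/3$. The same argument applies within $T$, using Proposition 2 for the complement of $X$.

In the part of $H$ induced by $S$, take a minimum cut $\Gamma$ separating $S\cap V_p$ from $S\cap V_q$. Put $\lambda=|\Gamma|$, and let $C$ be the side containing $S\cap V_q$. By minimality, no subset of $C\setminus V_q$ sends more edges across $\Gamma$ than it sends to the rest of $C$. Therefore

$$d(X,C\setminus X)\ge d(X)/6\qquad\text{for all } X\subseteq C\setminus V_q. \tag{7}$$

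We call $C$ a *cone*. The other side of $\Gamma$ is a cone with the levels reversed, and $T$ gives two more cones. We treat all four in the same way and describe only $C$.

Ignore $C$ if it meets no layer strictly between $p$ and $q$. Otherwise, shift the levels so that the first such layer is $V_1$, and put $\ell=q-1$. This cone is responsible for one representative in $S\cap V_x$ for each $1\le x\le\ell$. The ranges of the two cones of $S$ cover all required layers, and they supply at most two representatives per layer.

### 5.2. Probes

Let $Q\subseteq C$ be a nonempty set of vertices from distinct layers among $V_1,\dots,V_b$. Let $b\le a<z\le\ell$ be integers. We call $(Q,[a,z])$ a *probe*.

Let $Z$ consist of the vertices of $H$ at levels at least $z$, and let $\varphi$ be the minimum size of a $Q$-$Z$ cut in $H$. Applying (1) and (7) to the intersection of $C$ with the $Q$-side of that cut gives $\varphi\ge|Q|/6$.

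**Lemma 7.** *Each probe has an associated number $\rho\ge1$ and set $U\subseteq V(H)\setminus Z$, and $U$ can be found at cost $O(1+\log\rho)$. At most $\varphi\rho^{1000}$ edges of $H$ leave $U$, and $U$ contains the $C$-ends of at least $(\rho-1)\varphi$ edges of $\delta(C)$. Moreover, one of the following holds.*

*(a) At cost $O(1+\log\rho)$, we can find a walk in $C$ that meets every layer in $[a,z]$.*

*(b) $U$ contains the $C$-ends of at least $\max\{\varphi,a-b\}/100$ edges of $\delta(C)$ that lie in $G[a,z]$.*

**Proof.** Identify $Q$ to one vertex and $Z$ to another, and compute a balanced flow $f$ of value $\varphi$ between them. It is acyclic and has maximum load 1. Write $f(v',v)=-f(v,v')$, treating parallel edges separately. For $0<\theta\le1$, call an arc *light* if its signed flow is less than $\theta$. Let $U_\theta$ consist of the vertices with no light path to $Z$.

Every edge leaving $U_\theta$ carries at least $\theta$ outward. There are thus at most $\varphi/\theta$ such edges, and no flow enters $U_\theta$.

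If $f(v,v')\ge\theta$, then $v\in U_\theta$. Otherwise, we could push a little flow from $v$ to $Z$ along a light path, and then back against a flow path through $v'$ to $v$. This would decrease a load of at least $\theta$ and increase only loads below $\theta$, contrary to balance. Reversed flow arcs are light, so every vertex upstream of $v$ also lies in $U_\theta$. In particular, $Q\subseteq U_\theta$.

*Choosing $U$.* Let $X_\theta$ consist of the vertices connected to $Q$ within $C\cap U_\theta$. Let $n(\theta)$ count the edges of $\delta(C)$ incident to $X_\theta$. These sets and counts grow as $\theta$ decreases. Choose $\theta\in\{1,\frac12,\frac14,\dots\}$ to maximize $\theta^{1/1000}(\varphi+n(\theta))$, and put

$$U=U_\theta,\qquad X=X_\theta,\qquad N=\varphi+n(\theta),\qquad\rho=N/\varphi.$$

Comparison with $\theta=1$ gives $1/\theta\le\rho^{1000}$. Guessing $\theta$ proves the assertions about $U$.

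*Losses outside $U$.* Decompose $f$ into paths, and consider those that pass from $X$ into $C\setminus U$. Suppose that such a path next leaves $C$ on an edge with load in $[2^{-j}\theta,2^{1-j}\theta)$. Then $j\ge1$, and the edge's $C$-end belongs to $X_{2^{-j}\theta}\setminus X$. By the choice of $\theta$, there are at most $(2^{j/1000}-1)N$ such edges. The total flow lost in this way is at most

$$\theta N\sum_{j\ge1}2^{1-j}(2^{j/1000}-1)\le\theta N/300. \tag{8}$$

*Paths inside $U$.* Compute a maximum family $\mathcal R$ of edge-disjoint paths that start in $U$ at a level at most $a$, stay in $U$, and end with an edge leaving $U$. Shorten them so that all their vertices in $U$, except the first, have level greater than $a$. Choose a member uniformly. Continue it to $Z$ along a flow path through its last edge, drawn in proportion to flow.

Let $\beta$ count the edges of $\delta(C)$ incident to $X$ that have an end above level $a$. Let $\kappa$ be the maximum size of a family like $\mathcal R$ whose paths start in $X$ and use only edges within $C$. By Menger's theorem, $\kappa=d(Y,C\setminus Y)$ for some $Y\subseteq X$ that contains every vertex of $X$ at level at most $a$. With $\Delta=d(Y)$, we have

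$$\kappa\ge\Delta/6,\qquad\Delta\ge\varphi,\qquad\Delta\ge n(\theta)-\beta.$$

Consider the members of $\mathcal R$ that use an edge within $C$ incident to $X$. There are at least $\kappa$ of them, since otherwise they could be replaced by $\kappa$ paths. Any of them that is not contained in $C$ uses one of the $\beta$ edges. Thus at least $\kappa-\beta$ members stay in $X$ and then enter $C\setminus U$.

Suppose that $\beta\le\Delta/100$. Then $N\le3\Delta$. Each last edge carries at least $\theta$, so (8) bounds the sum of these members' failure probabilities by $\Delta/100$. Since $|\mathcal R|\le\varphi/\theta$, the sampled walk lies in $C$ with probability at least

$$\bigl(\tfrac16-\tfrac2{100}\bigr)\Delta\theta/\varphi\ \ge\ \theta/10.$$

This gives (a).

Otherwise $\beta>\Delta/100$, and $X$ reaches level $a$. Then $Y$ contains a path from $Q$ to $V_a$, so (1) gives $\Delta\ge a-b$. This gives (b). ∎

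Call the probe *open* in the first case of the proof, and *blocked* in the second.

### 5.3. The First Pass

Set $\eta=2^{-30}$, $L_0=2^{45}$, and $L_1=2^{80}$. Each task will have a *scale* $D$ and will be responsible for at most $\eta D$ layers.

Guess the cone's first layer, a vertex of $C$ in that layer, and the least power of two $r_0\ge L_1(\lambda+1)$. This costs $O(\log M)$. Assign layers $1,\dots,\min\{r_0,\ell\}$ to a *tip task* of scale $r_0/\eta$.

The pass proceeds in rounds, maintaining a power of two $r$ and a set $Q\subseteq C$ of vertices from distinct layers at most $r/8$. Initially $r=r_0$, and $Q$ consists of the guessed vertex. Put $\Lambda=r/|Q|$, and call a probe from $Q$ *large* if $\rho\ge L_0^2\Lambda^2$.

A *witness* is either of the following, together with the edges of $\delta(C)$ that Lemma 7 supplies.

- One large probe. It supplies $(\rho-1)\varphi\ge\sqrt\rho\,L_0r/12$ edges.
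- A collection of $L\ge L_0$ blocked probes whose intervals have disjoint interiors and begin at least $r/8$ beyond $Q$. They supply at least $Lr/800$ distinct edges.

In both cases, each probe supplies at least $\varphi/100$ edges. Given a witness, let $r'$ be the largest power of two not exceeding $\eta$ times its number of edges. Then $r'\ge8\sqrt\rho\,r$ in the first case, and $r'\ge\eta Lr/1600\ge8r$ in the second.

To *use* the witness, guess $r'$ and create a *long task* of scale $r'/\eta$. Its layers run from the rightmost endpoint of the witness's intervals to $\min\{r',\ell\}$.

While $r<\ell$, perform the following round. For each power of two $L$ from $L_0$ to $\max\{L_0,\Lambda/4\}$, divide $[r/4,r/2]$ into $L$ equal intervals, and consider their probes from $Q$. Guess the first case below that applies, along with the choices it requires.

1. **Some probe is large.** Use it as a witness, and keep $Q$.

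2. **All probes for $L=L_0$ are blocked.** Take the largest $L$ for which all probes are blocked, and use those probes as a witness. If $2L$ is in the range, sample a walk from an open probe for $2L$. Replace $Q$ by one vertex of that walk from each layer of its interval. If $2L$ is out of range, keep $Q$. In either event, the resulting $Q$ has at least $r/(8L)$ vertices.

3. **Some probe for $L=L_0$ is open.** Use its walk to replace $Q$ in the same way, so that now $r/|Q|\le4L_0$. Divide $[3r/4,\min\{8r,\ell\}]$ into intervals of length $r/L_1$, the last possibly shorter.

   Examine their probes from the new $Q$ from left to right. Stop at the first large probe or the $L_0$th blocked probe, and use the resulting witness. If neither occurs, put $r'=8r$.

   Sample a walk for each examined probe that is open and not large, and take from it any missing representatives in its interval. At most $L_0$ examined intervals remain. Those lying in $[r,8r]$ form a *short task* of scale $r$.

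Finally, replace $r$ by $r'$. Every layer up to $\min\{r',\ell\}$ now has a representative or belongs to a task. All representatives found in this pass lie in $C$.

A short task has at most $L_0(r/L_1+1)\le\eta r$ layers. If it is nonempty, at least $r/5$ layers in $[3r/4,r]$ have representatives in $C$.

**Lemma 8.** *Give each round an allowance of $O(1+\log\Lambda+\log(r'/r))$, where $\Lambda$ is its initial value. The allowances cover the costs of the rounds and total $O(\log M)$.*

**Proof.** A probe that is not large has $\log\rho=O(1+\log\Lambda)$. Choosing $L$ and an interval has the same order of cost, and the second part of case 3 involves only $O(1)$ probes. So the allowance suffices.

In each case, $\log(r|Q|)$ increases by at least

$$\max\{\log\Lambda,\ \log(r'/r)\}-O(1).$$

In case 1, this follows from $r'/r\ge\Lambda$. In case 2, the new $Q$ has at least $r/(8L)$ vertices, $r'=\Omega(Lr)$, and $L=O(\Lambda)$. In case 3, the new $Q$ has $\Omega(r)$ vertices.

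There are $O(\log M)$ rounds, because $r'\ge8r$. Both $r$ and $|Q|$ remain $O(M)$, so the bound follows by summation. ∎

### 5.4. The Second Pass

Process the tasks of all four cones together, in decreasing order of scale. Let $u$ count the layers that lack a representative of $S$ or of $T$. Within a cone, the long tasks have geometrically increasing scales, as do the short tasks, and there is one tip task. Thus, while we process a task of scale $D$,

$$u\le20\eta D. \tag{9}$$

Give the edges of $H$ unit capacity. Join a source to $S\cap(V_p\cup V_q)$ by arcs of infinite capacity, and to each representative of $S$ by a unit arc. Join the corresponding vertices of $T$ to a sink in the same way. Compute an integral maximum flow $f$, discard its cycles, and decompose it into paths. We recompute this flow whenever the representatives change.

The *stream* of a flow path is its initial part inside $S$. The next edge is the stream's *exit*. An edge of $\delta(S)$ in $H$ is *spare* if it is not an exit.

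**Lemma 9.** *There are at most $u$ spare edges, and the edges of $H$ have total residual capacity at most $u$ out of $S$.*

**Proof.** Let $k_H$ count the edges of $\delta(S)$ in $H$. Take a finite source-sink cut consisting of $j$ edges of $H$ and $j'$ unit arcs. Extend its source side by $S$ outside $H$. The resulting set has cut size $k-k_H+j$ in $G$, and it fails to split at most $u+j'$ layers. By (1), $j+j'\ge k_H-u$.

Hence $f$ has value at least $k_H-u$. Its paths have distinct exits, and its value equals its net flow out of $S$. Both assertions follow. ∎

A flow path that returns to $S$ uses a spare edge, so there are at most $u$ such paths.

**Lemma 10.** *A long task can be completed within a constant multiple of its round's allowance.*

**Proof.** Its witness has at least $D=r'/\eta$ edges. Discard those that lie in $\Gamma$ or are spare. Also discard the exits of streams that use $\Gamma$, and of streams that start at a representative in $C$ in a layer at most $r'$. We discard at most $2\lambda+u+2r'<D/2$ edges.

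Some probe of the witness therefore retains at least half its edges, and hence at least $\varphi/200$. Each is the exit of a stream that starts beyond layer $r'$ or in $V_q$, and ends in that probe's set $U$. These streams enter $U$ on distinct edges.

Guess the probe and $U$. Choose an edge of $H$ leaving $U$ uniformly, take the flow path through it, and stop that path at its first vertex in $U$. With probability at least $\rho^{-1000}/200$, the resulting path lies in $S$ and meets every layer of the task. A large probe has $\log\rho\le2\log(r'/r)$, so the cost is within the stated bound for both kinds of witness. ∎

**Lemma 11.** *A short task can be completed at cost $O(1)$.*

**Proof.** It has $O(1)$ intervals, so consider one, $[a,z]$. Let $Z$ consist of the vertices of $H$ at levels at least $z$. The *candidates* are the representatives of $S$ in layers $1,\dots,a$; there are at most $16r$. A candidate's *route* is the flow path that starts on its unit arc, or just the candidate if there is no such path.

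Starting with $f'=0$, perform $J=r/1024$ trials. In each trial, let $R$ consist of the vertices that cannot reach $Z$ in the residual graph of $f+f'$ on $H$. Choose a candidate uniformly. If its route has a vertex outside $R$, take the first such vertex and augment $f'$ by one unit from there to $Z$. Call the candidate, and the trial, *good* if this vertex exists and the route up to it lies in $S$.

We claim that at least $r/100$ candidates are good in every trial. At least $r/5$ candidates lie in $C$, in distinct layers. If $r/10$ of them are outside $R$, the claim holds. Otherwise, (1) and (7), applied to $C\cap R$, give at least $r/60$ edges from $C\cap R$ to $C\setminus R$.

Every edge leaving $R$ is saturated outward by $f+f'$. Hence $f'$ is nonnegative outward on all these edges, with total at most $J$. All but $J$ of them therefore carry one unit of $f$ outward. Paths of $f$ enter $R$ at most $J$ times in total, so the paths that ever enter $R$ leave it at most $2J$ times.

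Discard these at most $3J$ edges. Every remaining edge lies on a different flow path, which starts in $R$ and leaves it exactly once. Discard also the paths that return to $S$, use $\Gamma$, or start strictly between layers $a$ and $z$. The number left is at least

$$r/60-3J-u-\lambda-2r/L_1\ \ge\ r/100.$$

Each of these paths starts at a candidate and stays in $C$ until it has left $R$. This proves the claim.

The expected number of good trials is thus at least $J/1600$. Decompose $f'$ into one path to $Z$ per augmentation, discarding cycles. By Lemma 9, at most $u$ of the paths that start in $S$ leave $S$.

Choose a trial uniformly, and concatenate its route prefix with its path. By (9), with probability at least $1/1600-u/J\ge1/3200$, this gives a walk in $S$ from a level at most $a$ to $Z$. ∎

**Lemma 12.** *A tip task can be completed at cost $O(\log M)$.*

**Proof.** Put $z=\min\{r_0,\ell\}$. If $\lambda=0$, then $z=O(1)$, and we guess the representatives directly.

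Otherwise, compute $f$ without the representatives of $S$ in layers $1,\dots,z$. By (9), Lemma 9 applies with $u\le21r_0=O(\lambda)$. Every stream now starts at a level at most 0 or at least $z+1$.

Let $a$ be the largest of 0 and the levels reached by streams of the first kind. Let $b$ be the smallest of $z+1$ and the levels reached by streams of the second kind. Guessing at most two flow paths and their stopping points supplies representatives for all layers of the task outside $(a,b)$.

Every edge of $\delta(S)$ lying strictly between levels $a$ and $b$ is spare. Partition the remaining layers greedily into maximal intervals $[x,y]$ for which $G[x,y]$ contains fewer than $\lambda$ edges of $\delta(S)$. There are at most $1+u/\lambda=O(1)$ intervals.

By the choice of $\Gamma$, the set $S$ contains $\lambda$ edge-disjoint paths across each interval with $x<y$. Lemma 1 then shows that $S$ contains a strand of that interval. This is also true when $x=y$. Guess one such strand for each interval. ∎

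**Proof of Proposition 3.** Run the first pass for the four cones, and then the second pass. By Lemma 8 and Lemmas 10–12, every successful history has total cost $O(\log M)$ and supplies all the representatives. There are $O(\log M)$ rounds and tasks, each taking polynomial time. The unknown sets $S$, $C$, and $\Gamma$ are used only to specify which guesses succeed. ∎

## 6. COMPUTATIONAL COMPLEXITY FOR UND

### 6.1. Exact and Approximate Solution

**Proposition 4.** *LC has a polynomial-time randomized algorithm that returns only tight sets and, if a tight set exists, finds one with probability at least $1/2$.*

**Proof.** For each layer $x$, run the procedure of Proposition 2 polynomially many times. Create a node $(x,A)$ for every output $A$ that is a nonempty proper subset of $V_x$. Add nodes $(0,\emptyset)$ and $(k+1,\emptyset)$.

For each pair of nodes $(p,A)$ and $(q,B)$ with $p<q$, run the procedure of Proposition 3 polynomially many times. For each complete output, compute a minimum cut in $G[p,q]$ that has cross-sections $A$ and $B$ and places the proposed representatives on their proposed sides. Discard inconsistent outputs. Add an arc between the two nodes, with the cut's size as its length.

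A path from $(0,\emptyset)$ to $(k+1,\emptyset)$ defines a set that splits every layer. Its cut size equals the path's length, because the subgraphs along the path partition the edges. Compute a shortest path, and return its set if its length is $k$.

Suppose that $S$ is tight. With sufficiently many repetitions, the following holds with probability at least $1/2$: all marked cross-sections of $S$ are generated, and correct representatives are generated for each consecutive pair. The corresponding path has length at most $d(S)=k$. By (1), no path is shorter. ∎

**Theorem 1.** *UND on an arbitrary undirected graph, with positive integer weights and no prescribed direction for $e'$, has a randomized algorithm whose running time is polynomial in $|V|+\sum_e w_e$. The algorithm decides feasibility correctly. On a feasible instance, it returns a minimal $s$-$t$ cut containing $e'$, and this cut has minimum weight with probability at least $2/3$.*

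**Proof.** Use Proposition 4 within Proposition 1, repeating each call $O(\log m)$ times. As long as all earlier calls are correct, the next instance of LC is valid. A union bound shows that all $O(m^2)$ calls are correct with probability at least $2/3$. If a run exceeds the polynomial time bound or fails to produce a feasible cut, return the feasible cut recorded at the start. ∎

**Corollary 1.** *For unit or polynomially bounded weights, the decision version of UND belongs to RP. In particular, UND is not strongly NP-complete unless NP = RP.*

**Corollary 2.** *For positive integer weights written in binary and $0<\varepsilon\le1$, a randomized algorithm finds a $(1+\varepsilon)$-approximate solution to a feasible instance of UND with probability at least $2/3$. Its running time is polynomial in the input length and $1/\varepsilon$.*

**Proof.** Assume that $\{e'\}$ is not itself a solution, and let $z^*$ be the optimal value. Try each edge weight $w^*$ as the largest weight in an optimal cut. Put $\nu=\varepsilon w^*/|E|$, and apply Theorem 1 with the weights

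$$w'_e=\bigl\lceil\min\{w_e,\,3|E|w^*\}/\nu\bigr\rceil=O(|E|^2/\varepsilon).$$

For the correct $w^*$, an optimal cut $E_C$ of the rounded instance satisfies

$$\nu\,w'(E_C)\le z^*+\varepsilon w^*<3|E|w^*.$$

It therefore contains no edge whose weight was truncated, and so $w(E_C)\le\nu\,w'(E_C)\le(1+\varepsilon)z^*$. Return the best cut over all trials. ∎

### 6.2. Summary of Complexity Results

TABLE 1. Algorithms for UND. An asterisk marks a result of this paper.

| Graphs | Weights | Result |
|---|---|---|
| $s$-$t$ planar | Arbitrary | Polynomial time [6] |
| Planar | Arbitrary | Deterministic near-linear time [3] |
| General | Polynomially bounded | Exact, randomized polynomial time* |
| General | Binary | Fully polynomial randomized approximation scheme* |

## 7. CONCLUSIONS

Planarity is not needed to solve undirected network diversion in polynomial time, provided that the weights are polynomially bounded and randomization is allowed. This contrasts with the strong NP-completeness of the directed and vertex-deletion versions [6].

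The exponent in our running time is very large, so the algorithm does not compete with integer programming in practice. We also do not obtain a deterministic algorithm, an exact polynomial-time algorithm for binary weights, or an algorithm for a prescribed direction on $e'$. For the last variant, the obstacle is Lemma 2, which does not control the side on which each end of an edge falls.
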